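\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eX}{\overline{\mathbf{X}}}
\newcommand{\rmax}{R_{\max}}
\newcommand{\vmax}{V_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\hat}[1]{\widehat{#1}}

\begin{document}

\title[Optimistic initialization for FMDPs]{Optimistic Initialization and
Greediness in Factored MDPs: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short analysis of the factored optimistic initial model (FOIM)
algorithm of Szita and L\H{o}rincz. Their main theorem bounds the number of
steps at which the value of FOIM is more than $\epsilon$ below the solution of
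approximate value iteration. This value can mean either the value that FOIM
computes or the reward that it collects. We prove that (i) for the computed
value the theorem holds, with the original initialization and with no
exceptional steps at all; (ii) for the collected reward, which is what the
original proof aims at, the theorem is false; (iii) with an accurate planner,
a corrected polynomial bound holds for the collected reward. Both positive
results follow from one inequality, which bounds the error of the model by the
probability that it assigns to the fictitious states.
\end{abstract}

\maketitle

\section{Introduction}

A factored Markov decision process (FMDP) describes an exponentially large
decision problem by a few small tables. The \emph{factored optimistic initial
model} (FOIM) algorithm of Szita and L\H{o}rincz \cite{SL09} learns these
tables by counting. It adds to each row one fictitious transition to a highly
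rewarding ``garden of Eden'' (GOE), and from then on it acts greedily. The
main result of \cite{SL09}, which we call the \emph{FOIM theorem}, says that
$Q^{\mathit{FOIM}}(\bx_t,a_t)\ge Q^\times(\bx_t,a_t)-\epsilon$ at all but
polynomially many steps. Here $Q^\times$ is what approximate value iteration
(AVI) would return if the environment were known.

The original argument separates known from unknown rows, builds a known-state
FMDP, and passes through a simulation lemma, a truncated horizon and an escape
event. We replace all of these by one observation. If a small \emph{relative}
error is tolerated, then the remaining error of a row visited $k$ times is of
order $1/(k+1)$, at all times simultaneously. But $1/(k+1)$ is exactly the
probability that the row gives to the garden of Eden. So a large GOE reward
pays for the error. Moreover, the total error along a run is a harmonic sum.

The statement needs care, because in the appendix of \cite{SL09} the symbol
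$Q^{\mathit{FOIM}}$ is used both for a value in the agent's model and for the
reward collected in the environment. In the first sense we prove the FOIM
theorem in full, with zero in place of the polynomial. In the second sense,
which is the one the original proof aims at, we do not prove it as stated,
because it is false. FOIM can err infinitely often in a three-state problem,
and even with an exact planner the stated power of $1/(1-\gamma)$ is too small.
We prove the collected-reward statement with these two points corrected.

Section~\ref{s:notations} fixes the notation and Section~\ref{s:literature}
describes the work that we draw on. Section~\ref{s:blocks} recalls the
algorithm. The results and the counterexamples are in Section~\ref{s:foim},
followed by a short discussion. The appendix contains the complete proof.

\section{Basic concepts and notations}\label{s:notations}

We consider an MDP $(\bX,A,R,P,\gamma)$ with finite $\bX$ and $A$ and with
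$0\le\gamma<1$. As in \cite[Sections 5.2.1 and A.2]{SL09}, the reward function
is known and satisfies $0\le R\le\rmax$.\footnote{If $R$ is a sum of $J$ terms
and only the terms are bounded by $\rmax$, read $J\rmax$ for $\rmax$
throughout.} Put $\vmax=\rmax/(1-\gamma)$. Logarithms are natural.

\subsection{Vector notation}

For a function $f$ of the state, let
$Pf(\bx,a)=\sum_{\by}P(\by\mid\bx,a)f(\by)$. Inequalities between functions
are pointwise. The optimal values satisfy $Q^*=R+\gamma PV^*$ and
$V^*=\max_aQ^*$. We write $\E_t$ for expectation given the history
$\bx_0,a_0,\ldots,\bx_t,a_t$. The \emph{collected reward} of the agent from
time $t$ on is
\[
  U_t=\E_t\sum_{j\ge0}\gamma^jR(\bx_{t+j},a_{t+j}).
\]
For any agent, $U_t=R(\bx_t,a_t)+\gamma\E_tU_{t+1}$ and
$0\le U_t\le Q^*(\bx_t,a_t)\le V^*(\bx_t)$.

\subsection{Factored structure}

In an FMDP, $\bX=X_1\times\cdots\times X_m$ with $|X_i|=n\ge2$, and
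\[
  P(\by\mid\bx,a)=\prod_{i=1}^mP_i(\by[i]\mid\bx[\Gamma_i],a).
\]
Here $\bx[\Gamma_i]$ is the restriction of $\bx$ to a known set $\Gamma_i$ of
at most $m_f$ variables, where $m_f\ge1$. A \emph{component} is a triple
$(i,\bx[\Gamma_i],a)$, that is, a row of one of the tables $P_i$. With
$N_f=n^{m_f}$, the number of components is at most
\[
  D=mN_f|A|.
\]
Each step of the agent visits $m$ components, one for each $i$.

\section{Related literature}\label{s:literature}

\subsection{Planning in known FMDPs}

The planner of FOIM is factored value iteration \cite{SL08fvi}. Under the
assumptions of \cite{SL09}, its projection is an averager in the sense of
Gordon \cite{Gordon}. This is the only property of the projection that we use.

\subsection{Reinforcement learning in FMDPs}

\textbf{Algorithms.} The guarantees of Kearns and Koller \cite{KK}, Strehl
\cite{Strehl} and Osband and Van Roy \cite{OVR} assume access to a planner of
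guaranteed accuracy. Deng, Devic and Juba \cite{DDJ} avoid this in an episodic
setting, assuming a linear value function and efficient variable elimination.
The work closest to ours is \cite{SL09} and its flat predecessor
\cite{SL08oim}. The idea of proving optimism by weighing the GOE reward against
the estimation error comes from these two papers. We know of no other proof of
the FOIM theorem, and of no published correction.

\textbf{Proof techniques.} The individual tools used here are known. Bounds
that hold at all times by Ville's inequality are surveyed in \cite{HRMS}.
Bounding the error of a product one factor at a time is standard
\cite{Strehl,OVR}, and bonuses of order $1/k$ are studied in \cite{Menard}.
We take from Azar, Osband and Munos \cite{AOM} the idea of applying a relative
error bound to the difference between the optimistic and the optimal value.
He, Zhou and Gu \cite{HZG} analyze the collected reward in discounted MDPs by a
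recursion along the run. Discarding small error terms is the clipping idea of
\cite{SJ}, and our final tail bound is the restart argument usually attributed
to Khas'minskii.

\section{Building blocks of FOIM}\label{s:blocks}

\subsection{Factored value iteration}

Let $H$ be the matrix of basis functions, let $G$ be its normalized transpose,
and put $\Pi=HG$. As in \cite[Section 5.2.4]{SL09}, the entries of $\Pi$ are
nonnegative and its rows sum to $1$. The AVI-optimal values are the unique
solution of
\[
  Q^\times=R+\gamma PV^\times,\qquad V^\times=\Pi\max_aQ^\times.
\]
The contraction $V\mapsto\Pi\max_a(R+\gamma PV)$ preserves $[0,\vmax]^{\bX}$,
so $V^\times$ and $Q^\times$ take values in $[0,\vmax]$. If $\Pi=I$, then
$Q^\times=Q^*$.

\subsection{Optimistic initial model}

Add a value $x_E$ to each variable, and let $\eX=\prod_i(X_i\cup\{x_E\})$. The
elements of $\eX\setminus\bX$ are the \emph{GOE states}; the true kernel $P$
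gives them probability $0$. The model pays an extra reward $R_E$ for each
variable equal to $x_E$. Its reward is therefore $R$ on $\bX$, and lies in
$[R_E,mR_E+\rmax]$ on the GOE states.

Given $(\bx,a)$, let $k_{t,i}$ be the number of visits to
$(i,\bx[\Gamma_i],a)$ before time $t$, and let $k_{t,i}(y)$ count those after
which variable $i$ took the value $y$. The model $\hat P_t$ is the product of
the factors
\[
  \hat P_{t,i}(y\mid\bx[\Gamma_i],a)=\frac{k_{t,i}(y)}{k_{t,i}+1}
  \quad(y\in X_i),\qquad
  \hat P_{t,i}(x_E\mid\bx[\Gamma_i],a)=\frac1{k_{t,i}+1}.
\]
It moves to a GOE state with probability
$q_t(\bx,a)=1-\prod_i\frac{k_{t,i}}{k_{t,i}+1}$. With
$\sigma_t(\bx,a)=\sum_i\frac1{k_{t,i}+1}$, we have
\begin{equation}\label{e:q}
  \tfrac12\min(1,\sigma_t)\le1-e^{-\sigma_t}\le q_t\le\sigma_t.
\end{equation}

At time $t$, FOIM solves its model by AVI and takes an action that maximizes
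$Q_t(\bx_t,\cdot)$. The \emph{computed values} $Q_t,V_t\ge0$ satisfy
\begin{equation}\label{e:planner}
  Q_t=R+\gamma\hat P_tV_t\ \text{ and }\ V_t=\Pi\max_aQ_t\ \text{ on }\bX,
  \qquad V_t\ge R_E\ \text{ on }\eX\setminus\bX.
\end{equation}
The last condition says that the planner sees the GOE reward. The basis
functions of \cite{SL09} are specified only on $\bX$, and the proof there
credits a GOE outcome with the full value $V_E=R_E/(1-\gamma)$; we need only
$R_E$. Like that proof, \eqref{e:planner} identifies the output of the planner
with the fixed point that it approximates.

We write $\hat Q_t,\hat V_t$ for the exact optimal values of the model. They
satisfy \eqref{e:planner} with $\Pi=I$. An agent is \emph{$\rho$-accurate} if
$\hat Q_t(\bx_t,a_t)\ge\hat V_t(\bx_t)-\rho$ always holds. In particular, FOIM
with an exact planner is $0$-accurate.

\section{Learning in FMDPs with an optimistic initial model}\label{s:foim}

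\subsection{The original statement}

The FOIM theorem \cite[Theorem 5.1]{SL09} takes
\begin{equation}\label{e:RE}
  R_E=c\cdot\frac{m\rmax^2}{(1-\gamma)^4\epsilon}\,\ell,\qquad
  \ell=\log\frac{mN_f|A|}{(1-\gamma)\epsilon\delta}.
\end{equation}
It asserts that, with probability at least $1-\delta$, the number of
\emph{mistakes}, meaning steps with
$Q^{\mathit{FOIM}}(\bx_t,a_t)<Q^\times(\bx_t,a_t)-\epsilon$, is
\begin{equation}\label{e:original}
  O\left(\frac{\rmax^2m^4N_f|A|}{\epsilon^4(1-\gamma)^4}
  \log^3\frac1\delta\,\log^2\frac{mN_f|A|}{\epsilon}\right).
\end{equation}
The constants may depend on $n$; see the proof of \cite[Lemma A.12]{SL09}. The
two readings of $Q^{\mathit{FOIM}}(\bx_t,a_t)$ are $Q_t(\bx_t,a_t)$ and $U_t$.

In neither reading can there be a mistake if $\epsilon>\vmax$, so we assume
$0<\epsilon\le\vmax$ and $0<\delta<1$ throughout. Formula \eqref{e:RE} turns
negative for large $\epsilon$; whenever we use it, we assume
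$(1-\gamma)\epsilon\le1$.

\subsection{Analysis}

\begin{thm}\label{t:main}
Let $L=\log(8nD/\delta)$ and suppose that
\begin{equation}\label{e:REcond}
  R_E\ge\frac{128\,mnL\rmax^2}{(1-\gamma)^3\epsilon}.
\end{equation}
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, the values computed by FOIM
satisfy $Q_t\ge Q^\times-\epsilon/8$ on $\bX\times A$ for all $t$.
\item[(b)] For any $\rho\ge0$ and any $\rho$-accurate agent, with probability
at least $1-\delta$, the number of steps with
$U_t<Q^*(\bx_t,a_t)-\epsilon-2\rho/(1-\gamma)$ is
\[
  O\left(\frac{nm^2DL\,R_E}{(1-\gamma)^3\epsilon}
  \log\frac{R_E}{\epsilon}\,\log\frac2\delta\right),
\]
with an absolute implied constant.
\end{enumerate}
\end{thm}

\emph{Proof sketch.} Lemma~\ref{l:model} shows that
$|\hat P_tf-Pf|\le\theta Pf+16mnL\,b\,q_t/\theta$ for every function $f$ with
values in $[0,b]$. For $f=V^\times$ and a suitable $\theta$, the last term is
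at most $R_Eq_t$, which the GOE states give back. This proves (a). For (b) we
apply the same inequality to $\hat V_t-V^*+\epsilon/8$. It shows that the gap
between the model's value and the collected reward is, up to a small constant,
at most a multiple of the expected discounted sum of the future $q_t$. By
\eqref{e:q}, each component contributes only a harmonic sum to these terms. The
full proof is in the appendix.

\begin{cor}\label{c:foim}
Let $R_E$ be given by \eqref{e:RE}, with a constant $c\ge640n$.
\begin{enumerate}
\item[(a)] The FOIM theorem holds for the computed value. In fact, with
probability at least $1-\delta$ there are no mistakes.
\item[(b)] If the planner is exact, then with probability at least $1-\delta$
the number of steps with $U_t<Q^\times(\bx_t,a_t)-\epsilon$ is
\[
  O\left(\frac{\rmax^2m^4N_f|A|}{\epsilon^2(1-\gamma)^7}\,
  \ell^2\log\frac{R_E}{\epsilon}\,\log\frac2\delta\right),
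\]
where the implied constant depends only on $n$ and $c$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $D\ge n\ge2$, we have $L\le5\log(D/\delta)\le5\ell$. Hence
\eqref{e:REcond} holds and Theorem~\ref{t:main} applies. In (b), $\rho=0$ and
$Q^\times=Q^*$.
\end{proof}

By Theorem~\ref{t:main}(a), part (a) of the corollary remains true if the
planner finds $Q_t$ only to within $7\epsilon/8$.

\subsection{Counterexamples}

Part (b) restricts the planner and has a larger power of $1/(1-\gamma)$ than
\eqref{e:original}. Some change of each kind is necessary.

\begin{prop}\label{p:false}
Let FOIM break ties by any deterministic rule, and let $\epsilon<\gamma$. There
are FMDPs with $m=1$, $n=3$, $|A|=2$, $\rmax=1$ and $Q^\times=Q^*$ in which the
number of steps with $U_t<Q^\times(\bx_t,a_t)-\epsilon$ is
\begin{enumerate}
\item[(i)] infinite, for $\gamma=1/2$, a suitable basis and every $R_E>8$;
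\item[(ii)] at least $\gamma(R_E-1)/(1-\gamma)-2$, for an exact planner, every
$\gamma$ and every $R_E\ge1$.
\end{enumerate}
\end{prop}

Each part refutes the collected-reward reading of the FOIM theorem, whatever
the constant $c>0$. In (i), the value \eqref{e:RE} exceeds $8$ for small
$\epsilon$. In (ii), fix $\epsilon=\delta=1/4$ and let $\gamma\to1$. Then there
are $\Omega((1-\gamma)^{-5})$ mistakes, while \eqref{e:original} is
$O((1-\gamma)^{-4})$.

\begin{proof}
The states are $1,2,3$, and the agent starts in state $1$. From every state,
action $1$ pays $1$ and leads to state $1$. Action $2$ pays $0$; it leads to
state $2$ in (i) and to state $1$ in (ii). In (i), the basis functions are the
indicators of $\{1\}$, $\{2,3\}$ and $\{x_E\}$, so the projection averages over
$\{2,3\}$ and changes nothing else.

In both cases $V_t(x_E)=V_E$ and $V^\times=V^*\equiv1/(1-\gamma)$. The run is
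deterministic, and $a_{t+1}=2$ implies $U_t\le Q^\times(\bx_t,a_t)-\gamma$. So
every use of action $2$ after time $0$ makes the preceding step a mistake. If
there are infinitely many uses, we are done. Suppose that there are only $k$.
Then the agent eventually stays in state $1$ and takes action $1$, so that
\[
  V_t(1)=Q_t(1,1)=1+\gamma V_t(1)+\gamma\,q_t(1,1)\bigl(V_E-V_t(1)\bigr),
  \qquad q_t(1,1)\to0.
\]
Hence $V_t(1)=Q_t(1,1)\to1/(1-\gamma)$, and $Q_t(1,2)\le Q_t(1,1)$ for all
large $t$.

(i) State $3$ is never visited, so $Q_t(3,\cdot)\ge\gamma V_E=R_E$, and
averaging gives $V_t(2)\ge R_E/2$. In the model, action $2$ leads to state $2$
or to $x_E$. Thus $Q_t(1,2)\ge R_E/4>2=\lim Q_t(1,1)$, a contradiction.

(ii) For large $t$ we have
$Q_t(1,2)=\gamma V_t(1)+\gamma(V_E-V_t(1))/(k+1)$. In the limit,
$Q_t(1,2)\le Q_t(1,1)$ becomes $k+1\ge\gamma(R_E-1)/(1-\gamma)$. There are at
least $k-1$ mistakes.
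\end{proof}

The examples correspond to two steps in \cite{SL09}. In Section A.4 there,
Statements 1--3 concern collected rewards, while Statement 4 invokes a
simulation lemma for fixed points of projected Bellman equations. These
quantities need not agree when $\Pi\ne I$. In the proof of Lemma A.15 there, a
factor $1/(1-\gamma)$ is lost when $R_E$ is substituted.

\section{Discussion}

The computed-value form of the FOIM theorem needs only Lemmas~\ref{l:model}
and~\ref{l:optimism}. It says that the agent stays optimistic, which by itself
does not imply that the agent acts well. Indeed, Proposition~\ref{p:false}(i)
shows that averaging can carry optimism from an unreachable state to a reachable
one, where no amount of experience removes it. This happens even though the
basis represents $V^*$ exactly.

With an accurate planner, optimism does lead to good behavior. The bound of
Corollary~\ref{c:foim}(b) has the same powers of $\rmax$, $m$, $N_f$ and $|A|$
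as \eqref{e:original}, and it is the smaller of the two when $\epsilon$ is
small enough in terms of the other parameters. It has the additional factor
$\log(R_E/\epsilon)$, and we do not determine the best power of $1/(1-\gamma)$,
which lies between $5$ and $7$. Accurate planning in general FMDPs is not known
to be possible in polynomial time, so we do not claim this guarantee together
with a polynomial cost per step.

\appendix

\section{The proof of Theorem~\ref{t:main}}

Put
\[
  \epsilon_0=\epsilon/8,\qquad\eta=(1-\gamma)\epsilon_0,\qquad\beta=16mnL.
\]
Then \eqref{e:REcond} reads $R_E\ge\beta\vmax^2/\eta$; in particular
$R_E\ge\vmax$. We extend $V^\times$ and $V^*$ by zero to the GOE states. We use
Ville's inequality \cite{Ville,HRMS}: a nonnegative supermartingale that starts
at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

\subsection{From visit counts to model accuracy}

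\begin{lem}\label{l:model}
Fix $\theta\in(0,1]$. For any agent, with probability at least $1-\delta/4$,
the following property $C_t(\theta)$ holds for every $t$: for all $b>0$ and all
$f:\eX\to[0,b]$,
\[
  |\hat P_tf-Pf|\le\theta\,Pf+\frac{\beta b}{\theta}\,q_t
  \qquad\text{on }\bX\times A.
\]
\end{lem}

\begin{proof}
Let $\alpha=\theta/(2m)\le1/2$. Fix a component, with true row $p$ and model
row $\hat p_t$, and fix $y\in X_i$. For $\lambda=\pm\alpha$ we have
$1+p(y)(e^\lambda-1)\le\exp\bigl((\lambda+\alpha^2)p(y)\bigr)$, so
\[
  \exp\Bigl(\lambda\bigl(k_{t,i}(y)-p(y)k_{t,i}\bigr)-\alpha^2p(y)k_{t,i}\Bigr)
\]
is a supermartingale in $t$. There are at most $2nD$ of these. Outside an event
of probability $2nDe^{-L}=\delta/4$, none of them reaches $e^L$, and then we
always have $|k_{t,i}(y)-p(y)k_{t,i}|\le\alpha p(y)k_{t,i}+L/\alpha$. It
follows that
\[
  |\hat p_t(y)-p(y)|\le\alpha p(y)+\frac{L/\alpha+p(y)}{k_{t,i}+1}.
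\]
Let $g:X_i\cup\{x_E\}\to[0,b]$. Multiply by $g(y)$, sum over $y\in X_i$, and
add the term of $x_E$. Since $2\le nL/\alpha$, the means of $g$ satisfy
\begin{equation}\label{e:row}
  |\hat p_tg-pg|\le\alpha\,pg+\frac{2nLb}{\alpha(k_{t,i}+1)}.
\end{equation}

Now fix $(\bx,a)$. Let $F_i$ be the mean of $f$ when the first $i$ variables
are drawn from their model rows and the others from their true rows, all
independently. Thus $F_0=Pf$ and $F_m=\hat P_tf$. Averaging $f$ over all
variables but the $i$th gives a function $g$ with $F_i=\hat p_tg$ and
$F_{i-1}=pg$. Summing \eqref{e:row} over $i$, we find that
$\Delta=\max_i|F_i-F_0|$ satisfies
$\Delta\le m\alpha(F_0+\Delta)+2nLb\,\sigma_t/\alpha$. As
$m\alpha=\theta/2\le1/2$, this gives
\[
  \Delta\le\theta F_0+\frac{8mnLb}{\theta}\,\sigma_t.
\]
Since also $\Delta\le b$, we may replace $\sigma_t$ by $\min(1,\sigma_t)$,
which is at most $2q_t$ by \eqref{e:q}.
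\end{proof}

\subsection{The model is optimistic}

By \eqref{e:REcond}, property $C_t(\eta/\vmax)$ implies
\begin{equation}\label{e:pay}
  |\hat P_tV-PV|\le\eta+R_E\,q_t\qquad\text{for all }V:\eX\to[0,\vmax].
\end{equation}

\begin{lem}\label{l:optimism}
If \eqref{e:planner} and \eqref{e:pay} hold, then $Q_t\ge Q^\times-\epsilon_0$
on $\bX\times A$.
\end{lem}

\begin{proof}
Let $d\ge0$ be least such that $Q_t\ge Q^\times-d$. As $\Pi$ is stochastic,
$V_t\ge V^\times-d$ on $\bX$. On the GOE states, $V_t\ge R_E$ and $V^\times=0$.
Hence
\[
  \hat P_tV_t\ge\hat P_tV^\times-d+R_E\,q_t\ge PV^\times-d-\eta.
\]
Therefore $d\le\gamma(d+\eta)$, and so $d\le\eta/(1-\gamma)=\epsilon_0$.
\end{proof}

Lemmas~\ref{l:model} and~\ref{l:optimism} prove part (a) of the theorem. The
rest of the appendix proves part (b).

\subsection{Proximity of value functions}

From now on, let
\[
  \theta=\frac{1-\gamma}2,\qquad W=\frac{3mR_E}{1-\gamma},\qquad
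  B=\frac{2\beta W}{\theta},\qquad
  u_t=\hat Q_t(\bx_t,a_t)+\epsilon_0-U_t.
\]
The bounds on the model's rewards give $0\le\hat V_t\le W-\epsilon_0$, so
$u_t\le W$. Let $\tau$ be the first time at which $C_t(\eta/\vmax)$ or
$C_t(\theta)$ fails. It is a stopping time, and $\Pr(\tau<\infty)\le\delta/2$.
For $t<\tau$, Lemma~\ref{l:optimism} with $\Pi=I$ gives
\begin{equation}\label{e:gap}
  \hat V_t+\epsilon_0\ge V^*\qquad\text{and}\qquad
  u_t\ge Q^*(\bx_t,a_t)-U_t\ge0.
\end{equation}
Below, $q_t$ and $k_{t,i}$ always refer to the pair $(\bx_t,a_t)$.

\begin{lem}\label{l:step}
For a $\rho$-accurate agent and $t<\tau$,
\[
  u_t\le(1-\theta)\,\E_tu_{t+1}+\rho+2\eta+Bq_t.
\]
\end{lem}

\begin{proof}
By \eqref{e:gap}, the function $f=\hat V_t+\epsilon_0-V^*$ takes values in
$[0,W]$. Apply \eqref{e:pay} to $V^*$ and $C_t(\theta)$ to $f$. At
$(\bx_t,a_t)$ this gives
\begin{align*}
  u_t&=\eta+\gamma\bigl(\hat P_tV^*+\hat P_tf-\E_tU_{t+1}\bigr)\\
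  &\le\gamma\bigl(PV^*-\E_tU_{t+1}\bigr)+\gamma(1+\theta)Pf
     +2\eta+(R_E+\beta W/\theta)\,q_t\\
  &\le(1-\theta)\,\E_t\bigl[\hat V_t(\bx_{t+1})+\epsilon_0-U_{t+1}\bigr]
     +2\eta+(R_E+\beta W/\theta)\,q_t.
\end{align*}
The last step holds because $PV^*-\E_tU_{t+1}$ and $Pf$ are nonnegative and
$\gamma(1+\theta)\le1-\theta$.

It remains to pass from $\hat V_t$ to $\hat V_{t+1}$. The update changes one
row of the $i$th table, and each entry of that row keeps at least the fraction
$\frac{k_{t,i}+1}{k_{t,i}+2}\ge\frac{k_{t,i}}{k_{t,i}+1}$ of its value. So
$\hat P_{t+1}\ge(1-q_t)\hat P_t$ entrywise. By the Bellman equations,
$d=\max_{\eX}(\hat V_t-\hat V_{t+1})$ satisfies $d\le\gamma(d+Wq_t)$, whence
$d\le Wq_t/(2\theta)$. Together with $\rho$-accuracy, this bounds the
expression in square brackets by $u_{t+1}+\rho+Wq_t/(2\theta)$. Finally,
$R_E+\beta W/\theta+W/(2\theta)\le B$.
\end{proof}

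\subsection{Counting the mistakes}

Let $\kappa=mB/\eta$. In the bound $Bq_t\le\sum_iB/(k_{t,i}+1)$, the terms with
$k_{t,i}+1>\kappa$ add up to at most $\eta$. Define
\[
  z_t=\ind\{\tau=t+1\}+\sum_{i=1}^m\frac{\ind\{k_{t,i}+1\le\kappa\}}{k_{t,i}+1}.
\]
Each visit to a component raises its count by one. So, on every run,
\[
  \sum_{t\ge0}z_t\le1+D(1+\log\kappa)=:S.
\]
Let $w_t=u_t\ind\{t<\tau\}\in[0,W]$. Since $u_{t+1}\le W\le B$,
Lemma~\ref{l:step} gives
\[
  w_t\le(1-\theta)\,\E_tw_{t+1}+\rho+3\eta+B\,\E_tz_t
\]
for $t<\tau$, and for $t\ge\tau$ this inequality is trivial. Iterating it, we
obtain
\[
  w_t\le\frac{2\rho}{1-\gamma}+\frac{3\epsilon}4
  +B\,\E_t\sum_{j\ge0}(1-\theta)^jz_{t+j}.
\]
Let $I_t$ be the indicator of the event that $t<\tau$ and
$U_t<Q^*(\bx_t,a_t)-\epsilon-2\rho/(1-\gamma)$. It is determined by the history
at time $t$. If $I_t=1$, then by \eqref{e:gap} the last term above exceeds
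$\epsilon/4$. Therefore, for every $s$,
\[
  \E_s\sum_{t\ge s}I_t
  \le\frac{4B}{\epsilon}\,\E_s\sum_{t\ge s}\sum_{j\ge0}(1-\theta)^jz_{t+j}
  \le\frac{4BS}{\epsilon\theta}=:N_0.
\]

Let $N=\lceil eN_0\rceil$. Given that the $(jN+1)$st nonzero $I_t$ occurs at
time $s$, Markov's inequality bounds the probability that $N$ more follow by
$1/e$. Hence $\Pr(\sum_tI_t>jN)\le e^{-j}$. Take
$j=\lceil\log(2/\delta)\rceil$ and recall that $\Pr(\tau<\infty)\le\delta/2$.
With probability at least $1-\delta$, the number of steps counted in part (b)
is then at most $jN$.

To put this in the stated form, substitute the definitions:
\[
  N_0=\frac{96\,m\beta R_E\,S}{(1-\gamma)^3\epsilon},\qquad
  \kappa=\frac{96\,m^2\beta R_E}{(1-\gamma)^3\epsilon}
  \le\Bigl(\frac{R_E}{\epsilon}\Bigr)^4.
\]
The inequality holds because \eqref{e:REcond} and $\epsilon\le\vmax$ give
$R_E/\epsilon\ge8\beta/(1-\gamma)$. Thus $S=O(D\log(R_E/\epsilon))$, and part
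(b) follows. \qed

\end{document}
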